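\documentclass[11pt]{article}
\usepackage[numbers,square]{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemmaA}{Lemma}[section]
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{Proof of #1.} }{\hspace*{\fill}$\square$\par\medskip}

\begin{document}

\begin{center}
{\Large Opening Thresholds in a Dual Market Environment:\\[3pt]
A Short Proof and a Counterexample}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A firm sets prices for an on-site market and a long-distance market that draw on one stock. Demand noise is multiplicative, bounded, continuous and independent across markets. The main theorem of Chen, Fleischhacker and Katehakis (2015) states that each market is open exactly when inventory exceeds a threshold. We give a short proof for the on-site market from first order conditions and one covariance inequality. The threshold may be $-\infty$, and the equation that locates it must be read with one-sided derivatives at finitely many points. For the long-distance market the theorem is false: in a two-period example, more inventory closes that market. Our argument does yield a long-distance threshold if the long-distance marginal revenue at zero demand exceeds the on-site one by at least the unit holding cost, or if holding and shortage costs both vanish. No weaker condition on these four numbers suffices.
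\end{abstract}

\section{Introduction}\label{S_Intro}

This paper studies when a firm that sells one product in two markets should offer it in each of them. Deliveries follow a fixed schedule over periods $t=1,\ldots,T$. On-site customers ($i=s$) are served at once, and long-distance customers ($i=\ell$) wait one period. Having seen its inventory $I$, the firm uses prices to choose a mean demand for each market. A market is \emph{open} if its optimal mean demand $d^*_{i,t}(I)$ is positive.

The model is due to Chen, Fleischhacker and Katehakis \cite{CFK}. Their main result \cite[Theorem 2]{CFK} concerns multiplicative demand noise, under which $d^*_{i,t}$ need not be monotone. It asserts that there are nevertheless numbers $I^*_{s,t}$ and $I^*_{\ell,t}$ such that
\begin{equation}\label{eq_thr}
d^*_{i,t}(I)>0 \quad\Longleftrightarrow\quad I>I^*_{i,t}
\end{equation}
for $i=s,\ell$, and that the value function $V_t$ and the on-site revenue function $R_{s,t}$ satisfy
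\begin{equation}\label{eq_marg}
V_t'(I^*_{s,t})=R_{s,t}'(0).
\end{equation}
The proof in \cite{CFK} introduces two benchmark problems. It argues that their solutions are monotone, by supermodularity for one and by implicit differentiation and the Cauchy--Schwarz inequality for the other. A case analysis then carries their thresholds back to the original problem.

We replace these steps by one rule that holds for both markets: \emph{a market is open exactly when its marginal revenue at zero exceeds the expected marginal cost of serving it}. For the on-site market this cost is the slope of the concave function $V_t$, so the threshold and its location follow together.

The theorem cannot be proved in full as stated, because (\ref{eq_thr}) is false for $i=\ell$. We give a counterexample that can be checked by hand. We then determine exactly which values of the marginal revenues at zero and of the holding and shortage costs guarantee a long-distance threshold. The on-site statement needs only two small corrections: the threshold can be $-\infty$, and it can be a kink of $V_t$, where (\ref{eq_marg}) becomes a pair of inequalities.

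Section \ref{S_Lit} discusses earlier work and Section \ref{S_Model} describes the model. In Section \ref{S_Structure} we state the opening rule (\S\ref{SS_Marginal}) and apply it to the on-site market (\S\ref{SS_Onsite}) and the long-distance market (\S\ref{SS_Long}). Section \ref{S_Concl} concludes. The proofs are in the Appendix and use no result of \cite{CFK}.

\section{Literature Review}\label{S_Lit}

The model of \cite{CFK} adds a second market to the periodic review pricing models of Federgruen and Heching \cite{FH} and Chen and Simchi-Levi \cite{CSL}, and takes replenishment as given. All our references to \cite{CFK} are to its arXiv version. We know of no earlier correction or second proof of its threshold theorem.

The closest methods come from sourcing under random yield, where noise multiplies an order instead of a demand. Anupindi and Akella \cite{AA} study when one or both of two unreliable suppliers are used. Dada, Petruzzi and Schwarz \cite{DPS} show that cost generally takes precedence over reliability in selecting suppliers. Federgruen and Yang \cite{FY} show in a multi-period model that the suppliers retained are those with the lowest expected cost per usable unit. Chen, Feng and Seshadri \cite{CFS} obtain a reorder point for each supplier, below which an order is placed at almost every inventory level. Such almost threshold policies are extended to general supply functions in \cite{FS,FFS}. Our opening rule is the selling counterpart of these supplier selection rules, and its idea should be credited to that literature. The dual market model differs in that only one of the two decisions affects the current holding and shortage cost.

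Our tools are also known. The envelope argument in Lemma \ref{L_foc} is a one-sided form of that of Benveniste and Scheinkman \cite{BS}. The covariance inequality in Lemma \ref{L_open} is Chebyshev's, which \cite[Proposition 2]{CFK} uses for perfectly correlated markets. One direction of our on-site criterion, that an open market has $V_t'(I)<R_{s,t}'(0)$, is \cite[Proposition 1]{CFK}, where it is derived from Jensen's inequality. Our contribution is the direct proof of the threshold, the counterexample, and the sharp condition for the long-distance market.

\section{The Basic Model}\label{S_Model}

In period $t$ the firm observes its inventory $I\in\mathbb R$, receives $q_t\ge0$ units, and chooses mean demands $d_i\in[0,\bar d_i]$, where $0<\bar d_i<\infty$. As in \cite{CFK}, there are no long-distance sales in the last period, so only $d_\ell=0$ is feasible when $t=T$. Demand in market $i$ is $\epsilon_{i,t}d_i$, and expected revenue is $R_{i,t}(d_i)=d_i\,p_{i,t}(d_i)$, where $p_{i,t}$ is the inverse demand function. Shortages are backlogged. The cost $H(x)=c_hx^++c_p(-x)^+$ is charged on the stock left after on-site demand. With $c_h,c_p,c_e\ge0$ and a discount factor $\alpha\in(0,1]$, the value functions are
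\[
V_{T+1}(I)=c_e\min\{0,I\},\qquad V_t(I)=\max_{d=(d_s,d_\ell)}J_t(I,d),
\]
where
\begin{align*}
J_t(I,d)={}&R_{s,t}(d_s)+R_{\ell,t}(d_\ell)-\E H(I+q_t-\epsilon_{s,t}d_s)\\
&+\alpha\E V_{t+1}(I+q_t-\epsilon_{s,t}d_s-\epsilon_{\ell,t}d_\ell).
\end{align*}
We write $(d^*_{s,t}(I),d^*_{\ell,t}(I))$ for a maximizer. Ties may be broken in any way. The following is assumed throughout.

\begin{assumption}\label{A_main}
\mbox{}
\begin{enumerate}
\item The variables $\epsilon_{i,t}$ are independent, nonnegative and bounded. They have mean one and continuous distributions.
\item Each $R_{i,t}$ is strictly increasing, concave and differentiable, and $p_{i,t}$ is one-to-one.
\end{enumerate}
\end{assumption}

All of this is assumed in \cite{CFK}, where continuity of the noise is invoked in \S4.1 and in the proof of Lemma 3. Since $p_{i,t}$ is one-to-one, $R_{i,t}$ is not linear on any interval $[0,d]$, and therefore
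\begin{equation}\label{eq_strict}
R_{i,t}'(d)<R_{i,t}'(0)\qquad\text{for } d>0.
\end{equation}
The analysis in \cite{CFK} also takes revenues to be strictly concave and twice differentiable, and requires
\begin{equation}\label{eq_extra}
R_{i,t}'(0)>\max\{c_h,c_p\},\qquad c_e+c_p>R_{i,T}'(0)\qquad(i=s,\ell).
\end{equation}
Our positive results need none of these further conditions. Our counterexamples satisfy all of them.

Expectation and partial maximization over a convex set preserve concavity. By backward induction, $J_t$ is therefore continuous and jointly concave, its maximum is attained, and $V_t$ is finite and concave. Each $V_t$ is bounded above, because revenues are bounded and costs are nonnegative. Both $H$ and $V_t$ can have kinks, so \emph{from now on $H'$ and $V_t'$ denote left derivatives}. Thus $V_t'$ is nonincreasing and left-continuous, and the right derivative is $V_t'(I+)$.

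\section{Structure of Optimal Policies}\label{S_Structure}

We first express optimality in terms of the marginal cost of a sale and derive the opening rule. We then take the two markets in turn.

\subsection{Marginal Costs and the Opening Rule}\label{SS_Marginal}

Fix $t$, $I$ and a feasible $d$. One more long-distance sale takes a unit from next period's stock. One more on-site sale does the same, and also changes the current holding or shortage cost. The realized marginal costs are thus the bounded random variables
\begin{equation}\label{eq_M}
\begin{aligned}
M_\ell&=\alpha V_{t+1}'(I+q_t-\epsilon_{s,t}d_s-\epsilon_{\ell,t}d_\ell),\\
M_s&=M_\ell-H'(I+q_t-\epsilon_{s,t}d_s).
\end{aligned}
\end{equation}
Let $g_i=R_{i,t}'(d_i)-\E[\epsilon_{i,t}M_i]$ be the marginal profit in market $i$.

\begin{lemma}\label{L_foc}
The decision $d$ is optimal at $I$ if and only if $g_i(\tilde d_i-d_i)\le0$ for $i=s,\ell$ and all feasible $\tilde d_i$. In that case $V_t'(I)=\E M_s$.
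\end{lemma}

The next lemma is the opening rule. It says that the weight $\epsilon_{i,t}$ in $g_i$ can be dropped when we ask only whether the market is open.

\begin{lemma}\label{L_open}
Let $d$ be optimal at $I$, and let $(i,t)\ne(\ell,T)$. Then $d_i>0$ if and only if $R_{i,t}'(0)>\E M_i$.
\end{lemma}

\subsection{Threshold Policies for the On-Site Market}\label{SS_Onsite}

Together the two lemmas give the on-site part of \cite[Theorem 2]{CFK}.

\begin{theorem}\label{T_s}
Under Assumption \ref{A_main}, let $I^*_{s,t}=\sup\{I:V_t'(I)\ge R_{s,t}'(0)\}$, with $\sup\emptyset=-\infty$. Then $I^*_{s,t}<\infty$ and the following hold.
\begin{itemize}
\item[(i)] $d^*_{s,t}(I)>0$ if and only if $I>I^*_{s,t}$.
\item[(ii)] If $I^*_{s,t}$ is finite, then $V_t'(I^*_{s,t}+)\le R_{s,t}'(0)\le V_t'(I^*_{s,t})$. In particular, (\ref{eq_marg}) holds whenever $V_t$ is differentiable at $I^*_{s,t}$.
\end{itemize}
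\end{theorem}

The two provisos in (ii) can be made explicit.

\begin{remark}\label{R_kinks}
a) Let $K_{T+1}=c_e$ and $K_t=c_p+\alpha K_{t+1}$. Then $I^*_{s,t}$ is finite if and only if $R_{s,t}'(0)\le K_t$.

b) $V_t$ is differentiable except possibly at the points $-(q_t+\cdots+q_k)$, $t\le k\le T$.
\end{remark}

Neither proviso can be removed. Condition (\ref{eq_extra}) puts no upper bound on $R_{s,t}'(0)$ for $t<T$, so the market may be open at every inventory level. Example \ref{Ex}(ii) below has a threshold at a kink.

\subsection{Threshold Policies for the Long-Distance Market}\label{SS_Long}

The expected cost $\E M_\ell$ differs from $V_t'(I)$ by a term that depends on the probability of an on-site shortage. It can rise with inventory, as the following stationary example shows.

\begin{example}\label{Ex}
Let $T=2$, $\alpha=1$, $c_h=1$, $c_p=5$, $c_e=6$, $q_1=q_2=1$ and $\bar d_s=\bar d_\ell=1$. In both periods let
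\[
R_{s,t}(d)=(10-d/2)\,d,\qquad R_{\ell,t}(d)=(5.1-d/2)\,d,
\]
and let every $\epsilon_{i,t}$ be uniform on $[0,2]$. Assumption \ref{A_main} and (\ref{eq_extra}) hold, and optimal decisions are unique.
\begin{itemize}
\item[(i)] In period 1 the optimal pair $(d_s,d_\ell)$ is
\[
(0,\tfrac1{90})\ \text{ at } I=-1,\qquad\qquad(\tfrac1{16},0)\ \text{ at } I=-\tfrac{31}{32}.
\]
Hence no $I^*_{\ell,1}$, finite or infinite, satisfies (\ref{eq_thr}).
\item[(ii)] In period 2, $I^*_{s,2}=-1$ and $V_2'(-1)=11>10=R_{s,2}'(0)$.
\end{itemize}
\end{example}

With nothing on hand after the delivery, every on-site sale incurs the shortage cost, and the firm sells only at a distance. An extra $1/32$ unit removes that cost when demand is low, and the firm responds with a mean on-site demand of $1/16$, twice the extra stock. Less is then left on average for period 2. Future stock becomes more valuable, and long-distance sales no longer pay.

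\begin{remark}\label{R_gap}
The argument of \cite{CFK} breaks down in its Lemma 3(i). There the first order conditions are differentiated, and the term containing $H$ is dropped because $H''=0$ almost everywhere. But $H'$ has a jump, so this derivative cannot be taken inside the expectation. For $\epsilon$ uniform on $[0,2]$ and $0<z<2d_s$,
\[
\E[\epsilon H'(z-\epsilon d_s)]=-c_p+(c_h+c_p)\frac{z^2}{4d_s^2},
\]
which varies with both $z$ and $d_s$.
\end{remark}

The opening rule shows what remains true.

\begin{theorem}\label{T_l}
Under Assumption \ref{A_main}, the following hold for $t<T$.
\begin{itemize}
\item[(i)] $d^*_{\ell,t}(I)>0$ if and only if
\[
V_t'(I)+\E H'\big(I+q_t-\epsilon_{s,t}d^*_{s,t}(I)\big)<R_{\ell,t}'(0).
\]
In particular, the market is closed when $V_t'(I)\ge R_{\ell,t}'(0)+c_p$ and open when $V_t'(I)<R_{\ell,t}'(0)-c_h$.
\item[(ii)] There is a threshold $I^*_{\ell,t}\in[-\infty,\infty)$ satisfying (\ref{eq_thr}) if
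\begin{equation}\label{eq_cond}
R_{\ell,t}'(0)\ge R_{s,t}'(0)+c_h\qquad\text{or}\qquad c_h=c_p=0.
\end{equation}
\end{itemize}
\end{theorem}

A particular instance may have a threshold even though (\ref{eq_cond}) fails. However, no weaker condition on the four numbers in (\ref{eq_cond}) guarantees one, within the range that (\ref{eq_extra}) allows.

\begin{theorem}\label{T_sharp}
Let $c_h,c_p\ge0$ be not both zero, and let $r_s,r_\ell>\max\{c_h,c_p\}$ satisfy $r_\ell<r_s+c_h$. There is a two-period instance with these costs and with $R_{i,1}'(0)=r_i$, $i=s,\ell$, in which
\[
d^*_{\ell,1}(I^1)>0=d^*_{\ell,1}(I^2)\qquad\text{for some } I^1<I^2.
\]
The instance satisfies Assumption \ref{A_main} and (\ref{eq_extra}), and its revenues are smooth and strictly concave.
\end{theorem}

\section{Discussion and Conclusion}\label{S_Concl}

Table \ref{Tab} summarizes the results. One rule governs both markets, but only for the on-site market is the relevant cost always the marginal value of current inventory. This is why only that market always has a threshold.

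\begin{table}[ht]
\caption{Opening Decisions under Assumption \ref{A_main}}\label{Tab}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Market & Open if and only if & Threshold policy\\
\hline
on-site & $R_{s,t}'(0)>V_t'(I)$ & always\\
long-distance ($t<T$) & $R_{\ell,t}'(0)>\E M_\ell$ & under (\ref{eq_cond}); can fail otherwise\\
\hline
\end{tabular}
\end{center}
\end{table}

The statements of \cite{CFK} that involve $I^*_{\ell,t}$ (its Lemma 5 and Theorems 3, 4 and 7) presuppose a threshold that may not exist. The managerial message of its Theorem 3 can be expressed without one. Since $-c_h\le M_s-M_\ell\le c_p$, Lemma \ref{L_open} shows that the long-distance market is never the only open market if $R_{s,t}'(0)\ge R_{\ell,t}'(0)+c_p$. Likewise, for $t<T$, the on-site market is never the only open market if $R_{\ell,t}'(0)\ge R_{s,t}'(0)+c_h$.

We have not determined which restrictions on the noise distribution would restore the long-distance threshold when (\ref{eq_cond}) fails.

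\appendix
\section{Appendix: Proofs}

We omit the index $t$ from $R_{i,t}$ and $\epsilon_{i,t}$ when the period is clear. The first three proofs are the whole argument for the on-site market.

\begin{pf}{Lemma \ref{L_foc}}
Bound each of the concave functions $R_s$, $R_\ell$, $-H$ and $V_{t+1}$ by its tangent line, and take expectations. For all $\tilde I$ and all feasible $\tilde d$,
\begin{equation}\label{eq_tan}
J_t(\tilde I,\tilde d)\le J_t(I,d)+(\tilde I-I)\,\E M_s+\sum_{i=s,\ell}g_i(\tilde d_i-d_i).
\end{equation}
Taking $\tilde I=I$ shows that the stated condition is sufficient.

By bounded convergence, $g_i$ is the right derivative of $J_t$ in $d_i$ when $d_i<\bar d_i$. When $d_i>0$ it is the left derivative. Indeed, the arguments of $H$ and $V_{t+1}$ that involve $d_i$ then have continuous distributions, so they almost surely avoid the countably many kinks. Hence the condition is necessary.

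If $d$ is optimal, (\ref{eq_tan}) now gives
\begin{equation}\label{eq_sand}
J_t(\tilde I,d)\le V_t(\tilde I)\le V_t(I)+(\tilde I-I)\,\E M_s .
\end{equation}
At $\tilde I=I$ both bounds equal $V_t(I)$ and have left derivative $\E M_s$. Thus $V_t'(I)=\E M_s$.
\end{pf}

\begin{pf}{Lemma \ref{L_open}}
If $d_i=0$, then $M_i$ is independent of $\epsilon_i$, and Lemma \ref{L_foc} gives $0\ge g_i=R_i'(0)-\E M_i$.

If $d_i>0$, then $g_i\ge0$. Let $N$ be $M_i$ with $\epsilon_i$ replaced by $1$. Then $N$ is independent of $\epsilon_i$, and by concavity $M_i$ is nondecreasing in $\epsilon_i$. Hence
\[
\E[(\epsilon_i-1)M_i]=\E[(\epsilon_i-1)(M_i-N)]\ge0 .
\]
With (\ref{eq_strict}) we obtain $\E M_i\le\E[\epsilon_iM_i]\le R_i'(d_i)<R_i'(0)$.
\end{pf}

\begin{pf}{Theorem \ref{T_s}}
By Lemmas \ref{L_foc} and \ref{L_open}, the market is closed exactly on the set $\{I:V_t'(I)\ge R_s'(0)\}$. This set is not all of $\mathbb R$, because $V_t$ is bounded above and $R_s'(0)>0$. Since $V_t'$ is nonincreasing and left-continuous, the set is empty or equals $(-\infty,I^*_{s,t}]$. Both (i) and (ii) follow.
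\end{pf}

\begin{pf}{Remark \ref{R_kinks}}
a) Backward induction in the identity $V_t'(I)=\E M_s$ gives $V_t'(I)=K_t$ for $I\le-(q_t+\cdots+q_T)$. So $K_t$ is the largest value of $V_t'$.

b) Let $I$ be none of the listed points, and let $d$ be optimal at $I$. By backward induction, $I+q_t$ is a kink of neither $H$ nor $V_{t+1}$. Each argument in (\ref{eq_M}) either equals $I+q_t$ or has a continuous distribution. Hence $J_t(\cdot,d)$ is differentiable at $I$, and by (\ref{eq_sand}) so is $V_t$.
\end{pf}

Example \ref{Ex} and Theorem \ref{T_sharp} use the same computation for the last period.

\begin{lemmaA}\label{L_last}
Let $T=2$, $\alpha=1$ and $\bar d_s=1$, and let $\epsilon_{s,2}$ be uniform on $[0,2]$. Put $K=c_p+c_e$ and $\kappa=(K+c_h)/2$. If $R_{s,2}'(1)\ge K-\kappa/3$, then
\[
V_2'(I)=K-\kappa(I+q_2)\qquad\text{whenever } |I+q_2-1|\le\tfrac16 .
\]
\end{lemmaA}

\begin{pf}{Lemma \ref{L_last}}
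Put $z=I+q_2$ and take $d=(1,0)$. Then $M_s=K-2\kappa\mathbf 1\{\epsilon_s<z\}$. Since $z^2\ge25/36>2/3$, we have $\E[\epsilon_sM_s]=K-\kappa z^2/2\le R_{s,2}'(1)$, that is, $g_s\ge0$. By Lemma \ref{L_foc}, $d$ is optimal and $V_2'(I)=\E M_s=K-\kappa z$.
\end{pf}

\begin{pf}{the claims in Example \ref{Ex}}
Condition (\ref{eq_extra}) holds because $10>5.1>5$ and $11>10$. Maximizers are unique because the revenues are strictly concave.

(i) Lemma \ref{L_last} applies with $K=11$, $\kappa=6$ and $R_{s,2}'(1)=9$. It gives $V_2'(u)=5-6u$ for $|u|\le1/6$. Every argument of $V_2'$ below lies in $[-3/32,1/32]$. Note that $\E\epsilon_i^2=4/3$.

At $I=-1$ and $d=(0,1/90)$ we have $M_\ell=5+\epsilon_\ell/15$ and $M_s=M_\ell+5$. Thus
\[
g_s=10-\Big(10+\frac1{15}\Big)<0,\qquad g_\ell=\Big(5.1-\frac1{90}\Big)-\Big(5+\frac4{45}\Big)=0 .
\]

At $I=-31/32$ and $d=(1/16,0)$ we have
\[
M_\ell=5-\frac3{16}+\frac38\,\epsilon_s,\qquad M_s=M_\ell+5-6\cdot\mathbf 1\{\epsilon_s<\tfrac12\}.
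\]
Since $\E[\epsilon_s\mathbf 1\{\epsilon_s<\frac12\}]=1/16$,
\[
g_s=\Big(10-\frac1{16}\Big)-\Big(10-\frac3{16}+\frac12-\frac6{16}\Big)=0,\qquad g_\ell=5.1-\Big(5+\frac3{16}\Big)<0 .
\]
By Lemma \ref{L_foc}, both decisions are optimal.

(ii) In period 2, if $I\le-1$ then $M_s=11$ for every decision. So $V_2'(I)=11$, and the market is closed by Lemma \ref{L_open}. If $I>-1$, the decision $d_s=0$ gives $M_s=-1$ and $g_s>0$, so it is not optimal.
\end{pf}

\begin{pf}{Theorem \ref{T_l}}
Let $d$ be optimal at $I$. By (\ref{eq_M}) and Lemma \ref{L_foc},
\[
\E M_\ell=V_t'(I)+\E H'(I+q_t-\epsilon_sd_s).
\]
Part (i) follows from Lemma \ref{L_open} and $-c_p\le H'\le c_h$.

For (ii), if $c_h=c_p=0$ then $d_\ell=0$ exactly when $V_t'(I)\ge R_\ell'(0)$. If instead $R_\ell'(0)\ge R_s'(0)+c_h$, we claim that
\[
d_\ell=0\quad\Longleftrightarrow\quad\alpha V_{t+1}'(I+q_t)\ge R_\ell'(0).
\]
The implication from right to left follows from Lemma \ref{L_open}, because $M_\ell\ge\alpha V_{t+1}'(I+q_t)$. Conversely, if $d_\ell=0$ then
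\[
\E M_s\ge\E M_\ell-c_h\ge R_\ell'(0)-c_h\ge R_s'(0).
\]
So $d_s=0$ too, and $\alpha V_{t+1}'(I+q_t)=\E M_\ell\ge R_\ell'(0)$. In both cases the threshold now follows as in the proof of Theorem \ref{T_s}.
\end{pf}

\begin{pf}{Theorem \ref{T_sharp}}
We arrange for on-site demand to grow faster than inventory, as it does in Example \ref{Ex}. Take $T=2$, $\alpha=1$, $\bar d_s=\bar d_\ell=1$, $q_1=0$ and $q_2=1+2\delta$, where $\delta>0$ will be small. All noises other than $\epsilon_{s,1}$ are uniform on $[0,2]$. Each revenue function will vanish at $0$ and have a smooth, positive, strictly decreasing derivative, so its price $R(d)/d$ is strictly decreasing.

\emph{Period 2.} Put $K=2r_\ell+c_h$, $c_e=K-c_p$ and $\kappa=r_\ell+c_h$. For both markets let $R_{i,2}'(d)=K-\kappa(1+d)/6$. These derivatives lie strictly between $r_\ell$ and $K$, as (\ref{eq_extra}) requires. Lemma \ref{L_last} gives
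\begin{equation}\label{eq_V2}
V_2'(u)=r_\ell-\kappa(u+2\delta)\qquad\text{for } |u+2\delta|\le\tfrac16 .
\end{equation}

\emph{Period 1 noise.} For $\theta\in(0,1)$, let $\epsilon=\epsilon_{s,1}$ be uniform on $[1-\theta,1]$ with probability $1-\theta$, and uniform on $[1,2-\theta]$ with probability $\theta$. Its mean is one. The function
\[
\phi(e)=r_\ell-c_h+(c_h+c_p)\,\E[\epsilon\mathbf 1\{\epsilon\ge e\}]
\]
is positive, continuous and strictly decreasing on $[1-\theta,1]$. Also $\phi(1)\le r_\ell-c_h+2\theta(c_h+c_p)$. Since $r_\ell-c_h<r_s$, we can fix a small $\theta$ and then $1-\theta<e_1<e_2<1$ with
\[
r_s>\phi(e_1)>\phi(e_2)>0 .
\]

\emph{Two inventory levels.} For $j=1,2$ put $x_j=j\delta/(1-e_j)$ and $I^j=e_jx_j$. Then $0<x_1<x_2$, $I^1<I^2$ and $I^j-x_j=-j\delta$. For small $\delta$ we have $x_2<1$, and (\ref{eq_V2}) applies to every value of $u=I^j-\epsilon x_j$. At inventory $I^j$ and decision $(x_j,0)$ this gives
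\[
\E M_\ell=r_\ell-(2-j)\kappa\delta,\qquad\rho_j:=\E[\epsilon M_s]=\phi(e_j)+O(\delta).
\]
Fix $\delta$ so small that also $r_s>\rho_1>\rho_2>0$.

\emph{Period 1 revenues.} The numbers $\rho_j$ do not depend on these revenues. We may therefore take for $R_{s,1}'$ any smooth, positive, strictly decreasing function on $[0,1]$ with values $r_s,\rho_1,\rho_2$ at $0,x_1,x_2$. Let $R_{\ell,1}'(d)=r_\ell(1-d/2)$. At inventory $I^j$ and decision $(x_j,0)$ we then have
\[
g_s=0,\qquad g_\ell=(2-j)\kappa\delta .
\]
By Lemma \ref{L_foc} and strict concavity, $(x_2,0)$ is the unique optimum at $I^2$. At $I^1$, (\ref{eq_tan}) shows that $(x_1,0)$ is best among the decisions with $d_\ell=0$. It is not optimal, since $g_\ell>0$. Hence $d^*_{\ell,1}(I^1)>0$.
\end{pf}

\end{document}
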